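# Convex Lifts of Generalized Flow Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the generalized network flow (GNF) problem, the two flows of each line are tied by a convex decreasing function. Fattahi and Lavaei described the optimal flows through the set $\mathcal C_2$ of flows that obey the line limits and have prescribed injections at every node except one, the root. They asked for a graph condition that makes $\mathcal C_2$ convex. We find the exact condition and show that nonlinear changes of variables and auxiliary variables cannot weaken it. Call a continuous parametrization of the flows near an operating point, by a convex set of any finite dimension, a convex lift if every choice of limits cuts out a convex set of parameters. First, a suitable spanning tree and orientation make $\mathcal C_2$ convex for all data exactly when the graph, without its pendant trees, consists of generalized theta graphs glued at the root. Second, for strictly convex polynomial or fixed-voltage AC lines, no other 2-connected network has a convex lift at any operating point. For such lines, the feasible set of GNF has a lift valid for all line and injection limits only if the graph is a star. Third, if every cycle contains the root, we determine all strictly convex flow functions that admit a convex lift.**

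## I. Introduction

Network flow models describe the transport of a commodity between suppliers and consumers. The classical theory treats lossless lines [1] and lines with constant gains [2], and in both cases the feasible flows form a polyhedron. Concave gains were studied in [3], [4]. With exact conservation at the nodes, they lead to the non-convex generalized network flow (GNF) problem. The paper [5] proves that a convex relaxation of GNF finds the optimal injections, although its flows may be infeasible.

The work [6], extended in [7], describes all optimal flows as an intersection $\mathcal C_1\cap\mathcal C_2$. The set $\mathcal C_1$ is a level set of a convex function, and $\mathcal C_2$ collects the line limits. In the two examples of [6], a cycle and a theta graph, $\mathcal C_2$ is a polytope. That paper leaves open the problem of finding a condition on the graph that guarantees the convexity of $\mathcal C_2$. We know of no later answer.

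Non-convexity in the natural coordinates is well documented for power networks [8]–[10]. However, a non-convex set may become convex after a change of variables or the addition of new ones. Such reformulations are common in control [11], where obstructions have also been studied [12]. A convincing negative answer to the question of [6] must therefore exclude them too.

This paper considers all continuous reformulations, in any finite dimension, that do not depend on the limits. We first show that the two examples of [6] extend to bouquets of generalized theta graphs and to no other graphs. For strictly convex polynomial and AC lines on 2-connected graphs, the obstruction holds for every instance and near every operating point. In particular, a four-bus radial feeder has no convex reformulation of its feasible set that is valid for all line and injection limits. Finally, when every cycle contains the root, we classify the strictly convex flow functions for which a reformulation exists.

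The main tool comes from web geometry. Lemma 2 adapts the theorem of Graf and Sauer [13], [14] to parametrizations that need be neither smooth nor injective. Its propagation along a grid is classical and also appears in [15]. The three charts in Theorem 2 are the classical addition laws of degenerate curves of genus one [14].

### A. Notations

- $\mathcal G-m$ is the graph $\mathcal G$ with node $m$ deleted.
- A continuous function on a convex set is **quasilinear** if the preimage of every interval is convex, or equivalently if it is monotone on every segment.
- A **linear-fractional** function is a ratio of affine functions with a positive denominator. It is quasilinear.
- A **Möbius map** is a map $t\mapsto(at+b)/(ct+d)$ with real coefficients and $ad\ne bc$.
- $Sh=h'''/h'-\frac32(h''/h')^2$ is the Schwarzian derivative. It vanishes on Möbius maps and satisfies $S(g\circ h)=(Sg\circ h)\,h'^2+Sh$.

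## II. Problem Statement

Let $\mathcal G$ be a connected graph with nodes $1,\dots,m$ and line set $\mathcal E$. Parallel lines are allowed. The flows entering a line $(i,j)$ from its two ends satisfy

$$p_{ji}=f_{ij}(p_{ij}),\tag{1}$$

where $f_{ij}$ is convex and strictly decreasing on an open interval, the range of the line. The same is then true of $f_{ji}=f_{ij}^{-1}$. The injection at node $i$ is the sum over its lines

$$p_i=\sum_j p_{ij}.\tag{2}$$

GNF minimizes a sum of convex increasing functions of the injections, subject to (1), (2), and interval limits on flows and injections.

Call node $m$ the **root** and fix $p_1,\dots,p_{m-1}$. Let $\mathcal M$ be the set of flow vectors that satisfy (1) on all lines and (2) at all non-root nodes. Choose a spanning tree and orient the $k=|\mathcal E|-m+1$ remaining lines. The flows entering these lines determine all others continuously, by elimination from the leaves of the tree. These **cotree coordinates** identify $\mathcal M$ with an open subset of $\mathbb R^k$.

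*Definition 1:* Given a compact interval of limits inside the range of each line, $\mathcal C_2$ is the set of points of $\mathcal M$ that obey the limits.

This is the set in Definition 8 of [6] when the fixed injections are optimal. Every nonempty $\mathcal C_2$ arises in that way, because the injection limits can be pinned to the injections of one of its points.

*Definition 2:* A **convex lift** at an operating point $\mathbf p^0\in\mathcal M$ consists of a convex set $K\subseteq\mathbb R^N$, for some $N$, and a continuous map $\pi:K\to\mathcal M$ such that

1) $\pi(K)$ contains a neighborhood of $\mathbf p^0$ in $\mathcal M$;
2) $\pi^{-1}(\mathcal C_2)$ is convex for every choice of limits.

The lift may depend arbitrarily on the graph, the flow functions and the injections, but not on the limits. Some such restriction is needed, since every nonempty compact, connected, locally connected subset of $\mathcal M$ is a continuous image of a segment.

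Condition 2 holds if and only if every line flow is quasilinear on $K$. Sufficiency is clear. For necessity, take two points of $K$ and use the narrowest limits that admit both.

*Definition 3:* The **core** of $\mathcal G$ is obtained by repeatedly deleting non-root nodes of degree one. A **junction** is a non-root node of degree at least three in the core. A **chain** is a path between two distinct junctions whose inner nodes are non-root nodes of degree two in the core. A **theta graph** is a union of two or more internally disjoint paths from the root to another node, its center. The graph $\mathcal G$ is a **theta bouquet** if its core is a union of theta graphs that share only the root, or is the root alone.

Thus $\mathcal G$ is a theta bouquet exactly when $\mathcal G-m$ is a forest and there is no chain. Flows outside the core are constant on $\mathcal M$.

Once an operating point is fixed, we measure all flows as deviations from it. The flows leaving a non-root node then sum to zero. If $t$ enters a chain from one end, the flow entering from the other end is a function $h(t)$, called the **transfer function**, with $h(0)=0$. Since $-h$ is a composition of concave increasing maps, $h$ is convex and strictly decreasing. It is strictly convex if the flow functions on the chain are.

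*Lemma 1:* Suppose that there is a convex lift at $\mathbf p^0$. Let $\mathcal H$ be a connected subgraph containing the root, and freeze all other lines at $\mathbf p^0$. Then the network $\mathcal H$ has a convex lift at the operating point with $K$ open.

*Proof:* The points of $K$ at which the frozen lines have zero deviation form a convex set. This set is a lift for $\mathcal H$, and we rename it $K$. It suffices to show that its relative interior still covers a neighborhood of the operating point.

Let $X_1,\dots,X_q$ be cotree coordinates of $\mathcal H$, and let $\mathbf s$ be near zero. Every strict sign pattern of $(X_i-s_i)_{i\le q}$ occurs on $K$, and hence on its dense relative interior. Join relative interior points whose patterns differ only in the last sign. Each segment contains a point with $X_q=s_q$, and quasilinearity preserves the other signs. Repeating this for $X_{q-1},\dots,X_1$ also preserves the equalities already obtained. It ends at a relative interior point with coordinates $\mathbf s$. ■

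## III. Sufficient Conditions: Bouquets and Projective Chains

We begin with the graphs that need no change of variables.

*Theorem 1:* If $\mathcal G$ is a theta bouquet, there are cotree coordinates in which $\mathcal C_2$ is a polytope, possibly empty, for all flow functions, injections and limits.

*Proof:* Consider one theta graph of the core, with flows $x_1,\dots,x_d$ leaving its center. Their sum is a constant $b$. Leave the first $d-1$ of these lines out of the spanning tree and orient them away from the center. Each flow on the $j$th path is a continuous monotone function of $x_j$. The limits on that path therefore confine $x_j$ to a compact interval $I_j$, possibly empty. The constraints become

$$x_j\in I_j\quad(j<d),\qquad b-x_1-\dots-x_{d-1}\in I_d .$$

The set $\mathcal C_2$ is the product of these polytopes, or is empty if a constant flow violates its limits. ■

Other graphs can have hidden convexity, as the next example shows.

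*Example 1:* Join each of the nodes 1 and 2 to the root by two lines. Add a line $(1,2)$ with $f_{12}(t)=-t/(1+t)$ for $t>-1$, and let $p_1=p_2=0$. Up to monotone maps, the five line flows are

$$t,\qquad x,\qquad -t-x,\qquad z,\qquad \frac{t}{1+t}-z .$$

An upper limit on the last flow is a non-convex constraint on $(t,x,z)$. Put $w=(1+t)z$. The last two flows become $w/(1+t)$ and $(t-w)/(1+t)$, so all limits are linear in $(t,x,w)$. By contrast, Theorem 4 will show that no convex lift exists for $f_{12}(t)=-t+t^2$, although the two functions agree to second order.

To describe all cases of this kind, define for $a>0$

$$T_0(t)=t,\qquad T_{-a^2}(t)=\frac{\tanh at}{a},\qquad T_{a^2}(t)=\frac{\tan at}{a}.$$

Each $T_\omega$ is odd and satisfies $ST_\omega=2\omega$.

*Definition 4:* A chain with transfer function $h$ is **projective of type** $(\omega,\omega')$ if there is a Möbius map $\mu$ such that

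$$T_{\omega'}(h(t))=\mu(T_\omega(t))\quad\text{for all }t\text{ near }0.\tag{3}$$

The network is **compatible** at $\mathbf p^0$ if its junctions can be given real numbers $\omega_v$ such that

1) every chain from $u$ to $v$ is projective of type $(\omega_u,\omega_v)$;
2) $\omega_v\le0$ whenever two or more chains end at $v$.

For example, $-t/(1+t)$ has type $(0,0)$, and $-\log(1+t)$ has type $(0,-1/4)$. Equation (3) makes $h$ analytic near zero, with $h'\neq0$ and

$$Sh=2\omega-2\omega' h'^2.\tag{4}$$

If $h$ is strictly convex, then $h'^2$ is not constant, so its type is unique.

*Theorem 2:* If $\mathcal G-m$ is a forest and the network is compatible at $\mathbf p^0$, then it has a convex lift at $\mathbf p^0$ in which $\pi$ is a homeomorphism onto its image.

*Proof:* For a set of junctions connected by chains, consider the flows leaving them, subject to their balance equations and the relations on the chains between them. A *chart* is a homeomorphism from an open convex neighborhood of the origin onto a neighborhood of zero in this solution set, sending the origin to zero. We require all flows to be quasilinear. We also require $T_{\omega_v}(x)$ to be linear-fractional for every flow $x$ from one of these junctions $v$ into a chain. Domains are shrunk as needed.

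First consider a single junction, with $x_1+\dots+x_d=0$.

- If $\omega_v=0$, or if no chain ends at $v$, use $x_1,\dots,x_{d-1}$ as coordinates.
- If $\omega_v=-a^2$, use $w_j=\exp(2a(x_1+\dots+x_j))$ for $0<j<d$, and put $w_0=w_d=1$. Then $\tanh ax_j=(w_j-w_{j-1})/(w_j+w_{j-1})$ for every $j$.
- If $\omega_v=a^2$, let $x_d$ enter the only chain. Choose small distinct $\alpha_1,\dots,\alpha_{d-1}$ with sum zero, and put $\zeta_j=\tan(ax_j+\alpha_j)$. Use the non-leading coefficients of $P(\zeta)=\prod_{j<d}(\zeta-\zeta_j)$. They are local coordinates because the roots are simple. Each $\zeta_j$ stays the only root in a fixed interval. Its comparison with a number $c$ in that interval is decided by the sign of the affine function $P(c)$, so $x_j$ is quasilinear. Moreover, $W=\prod_{j<d}(1+\mathrm i\zeta_j)$ is affine in the coefficients and has argument $-ax_d$. Hence $\tan ax_d=-\operatorname{Im}W/\operatorname{Re}W$.

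After a translation, each construction is a chart.

Next, join two charts along a chain from $u$ to $v$, whose end flows are $x$ and $x'$. By (3), the chain imposes the equation $\mu(T_{\omega_u}(x))=T_{\omega_v}(x')$. In its own chart, each side has the form $L(\xi)/D(\xi)$, where $L\ne0$ is linear and $D>0$ is affine. Choose linear coordinates with $L(\xi)=\xi_1$ and apply the projective map $\xi\mapsto\xi/D(\xi)$. This map preserves segments, so it preserves quasilinear functions. It also preserves linear-fractional functions.

The chain now requires only that the first coordinates of the two charts agree. This linear equation cuts a chart out of their product.

The junctions and chains form a forest, so induction covers each of its components. A component of the core minus the root that has no junction is parametrized by any one of its flows. Take the product of all these charts. Every remaining flow is constant or is a monotone function of a flow already treated. ■

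## IV. Necessary Conditions: Cubic Curves

In this section, we show that the balance equation at a node of degree three forces a plane cubic curve to appear in every convex lift.

Regard hyperplanes of $\mathbb R^N$ as points of the projective space of nonzero affine functions modulo scaling. The projective line through two distinct intersecting hyperplanes consists of all hyperplanes that contain their intersection. We use two classical facts.

- **Chasles' theorem** [16]: If two plane cubics meet in exactly nine distinct points, every cubic through eight of them passes through the ninth.
- **Steiner's theorem** [17]: Projections of a nonsingular conic from any two of its points differ by a projective map. Thus a conic, like a projective line, has a *projective coordinate* that is unique up to a Möbius map.

*Lemma 2:* Let $X$, $Y$ and $Z=X+Y$ be quasilinear on an open convex set $K$, and let the image of $(X,Y)$ contain a neighborhood of zero. The following statements hold for small arguments.

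1) The sets $\{X=s\}$, $\{Y=s\}$ and $\{Z=s\}$ are sections of $K$ by hyperplanes $A(s)$, $B(s)$ and $C(s)$. These hyperplanes trace three disjoint, continuous, injective arcs.
2) The points $A(x),B(y),C(x+y)$ lie on a projective line $\ell(x,y)$ that contains no other point of the arcs. In particular, different pairs $(x,y)$ give different projective lines.
3) The arcs span a projective plane and lie on a cubic curve in it, possibly reducible.

*Proof:* Choose $\varepsilon$ so that any two of $X,Y,Z$ take all pairs of values in $(-\varepsilon,\varepsilon)^2$.

Suppose that a level set with value $|s|<\varepsilon$ has empty interior. Being convex, it lies in a hyperplane. The function minus $s$ has constant sign on each side of this hyperplane, and both signs occur on open sets. Hence the signs on the two sides are opposite, and the level set is the whole hyperplane section.

Now suppose that $\{X=s\}$ has a nonempty interior $O$, where $|s|<\varepsilon/2$. The set $O$ is convex and dense in this level set, so $Y$ takes every value in $(-\varepsilon,\varepsilon)$ on $O$. Only countably many level sets of a function can have nonempty interior. We can therefore choose $|y|<\varepsilon/2$ such that $\{Y=y\}$ and $\{Z=s+y\}$ are hyperplane sections. They have the same nonempty intersection with $O$, so they coincide. Then $Y=y$ forces $X=s$, a contradiction. The same argument applies to the levels of $Y$ and $Z$.

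The hyperplanes are all different, since each of the three functions is nonconstant on the levels of the other two. If $s_n\to s$, every point of $\{X=s\}$ is a limit of points of $\{X=s_n\}$, because $X-s$ changes sign across $A(s)$. So every limit point of $A(s_n)$ equals $A(s)$. The same holds for $B$ and $C$, which proves statement 1.

The set $\{X=x,\,Y=y\}$ is a nonempty relatively open part of $A(x)\cap B(y)$. The members of the arcs that contain it are exactly $A(x)$, $B(y)$ and $C(x+y)$. This proves statement 2.

For statement 3, let $\rho=\varepsilon/5$ and $\delta=2\rho/n$ with $n\ge3$. Put

$$A_i=A(-\rho+i\delta),\qquad B_j=B(-\rho+j\delta),\qquad C_l=C(-2\rho+l\delta)$$

for $0\le i,j\le n$ and $0\le l\le2n$. Then $A_i,B_j,C_{i+j}$ are distinct and collinear.

If the plane spanned by $A_0,A_1,B_0$ contains $B_j$ with $j<n$, it contains $C_{j+1}$ and then $B_{j+1}$. It therefore contains all $B_j$, then $C_0,\dots,C_n$, then all $A_i$, and finally all $C_l$. This plane is spanned by $A(-\rho),A(\rho),B(-\rho)$, so it does not depend on $n$. By continuity it contains the arcs.

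Define block $(i,j)$ to be the nine points

$$A_i,A_{i+1},A_{i+2},\quad B_j,B_{j+1},B_{j+2},\quad C_{i+j+1},C_{i+j+2},C_{i+j+3}.$$

Block $(0,0)$ is the intersection of the two cubics

$$A_0B_1\cup A_1B_2\cup A_2B_0\qquad\text{and}\qquad A_1B_0\cup A_2B_1\cup A_0B_2,$$

whose six projective lines are distinct. The other blocks are obtained by shifting indices. By Chasles' theorem, a cubic containing eight points of a block contains the ninth.

Choose a cubic through the nine points $A_0,A_1,A_2,A_3,B_0,B_1,B_2,C_1,C_2$. Blocks $(0,0)$, $(1,0)$ and $(0,1)$ add $C_3$, $C_4$ and $B_3$ in turn.

Suppose that the cubic contains $A_0,\dots,A_q$, $B_0,\dots,B_q$ and $C_1,\dots,C_{q+1}$, where $3\le q<n$. Blocks $(q-2,1)$, $(q-1,0)$ and $(0,q-1)$ add $C_{q+2}$, $A_{q+1}$ and $B_{q+1}$. Thus the cubic contains every $A_i$ and $B_j$. Blocks with increasing $i+j$ then add the remaining points $C_l$ with $0<l<2n$.

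Normalize the coefficients of these cubics and let $n\to\infty$ along a convergent subsequence. The limit is a cubic containing the arcs. ■

The arcs will be shortened whenever convenient.

*Lemma 3:* In the setting of Lemma 2, suppose that the arc $C$ lies on a projective line $L$. Then the arc $A$ lies on a projective line or a nonsingular conic. There is a number $\omega$ such that both $A(t)$ and $C(t)$ have the value $T_\omega(t)$ in suitable projective coordinates on these curves. If $A$ lies on a projective line, then $\omega\le0$.

*Proof:* The cubic splits into $L$ and a conic $Q$. No point of $A$ or $B$ lies on $L$, for otherwise some $\ell(x,y)$ would equal $L$ and contain all of $C$. Hence $A$ and $B$ lie on $Q$.

If $Q$ is singular, it consists of real projective lines, and one of them, $Q_1$, contains two points of $A$. By statement 2 of Lemma 2, $Q_1$ contains no point of $B$. So $B$ lies on the other component, which for the same reason misses $A$. Thus $A\subset Q_1$. If $Q$ is nonsingular, put $Q_1=Q$.

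In both cases, projection from $B(y)$ is a projective isomorphism from $Q_1$ to $L$ that sends $A(x)$ to $C(x+y)$. Composing with the inverse of the projection from $B(0)$ gives projective maps $M_y$ of $L$ with

$$M_yC(x)=C(x+y).$$

A projective map is determined by three points. Hence $M_y$ is continuous in $y$, and $M_{y+y'}=M_yM_{y'}$ for small arguments. A continuous local one-parameter subgroup of $\mathrm{PGL}_2(\mathbb R)$ has the form $M_y=\exp(yW)$, with $W$ a real traceless matrix.

Let the vector $\mathbf c$ represent $C(0)$. Since $C$ is not constant, $\mathbf c$ and $W\mathbf c$ form a basis. Put $\omega=\det W$, so that $W^2=-\omega I$. Summing the exponential series shows that $\exp(tW)\mathbf c$ is proportional to $\mathbf c+T_\omega(t)W\mathbf c$. This gives the coordinate of $C(t)$, and projection from $B(0)$ transfers it to $A(t)$.

If $Q_1$ is a projective line, every $M_y$ fixes the real point $L\cap Q_1$. Then $W$ has a real eigenvalue, so $\omega\le0$. ■

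Lemmas 2 and 3 apply at a junction of degree three whenever two of its flows can be varied freely. We take $X$ and $Y$ to be those flows and $-Z$ to be the third. The sign is immaterial because $T_\omega$ is odd. The two end flows of a chain have the same level sets, so they define a single arc, the **arc of the chain**.

*Lemma 4:* Consider a network with a convex lift at $\mathbf p^0$ in which $K$ is open. Let $u$ and $v$ be junctions of degree three.

1) If $\mathcal G-m$ is a forest and a chain joins $u$ to $v$, then the arc of this chain lies on a projective line and the chain is projective.
2) If the network consists of two chains from $u$ to $v$ with strictly convex transfer functions, together with a path from each of $u,v$ to the root, then the chains are projective.

*Proof:* For statement 1, let $t$ be the flow from $u$ into the chain. Let $X$ be another flow leaving $u$, and let $X'$ be a flow leaving $v$ outside the chain. Since $\mathcal G-m$ is a forest, the other flows can be solved for outward from the chain. Hence $(t,X,X')$ takes all values near zero.

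Lemma 2 gives planes $\Pi_u$ and $\Pi_v$, both containing the arc of the chain. Suppose that they coincide. The hyperplanes $\{t=0\}$, $\{X=0\}$ and $\{X'=0\}$ are not collinear, because $X'$ is not constant on $\{t=X=0\}$. They therefore span the common plane. They also share a point of $K$, so every hyperplane in that plane contains this point. This is false for the nonzero levels of $t$.

Thus the arc lies on the projective line $\Pi_u\cap\Pi_v$. Lemma 3, applied at both ends, shows that $T_\omega(t)$ and $T_{\omega'}(h(t))$ are projective coordinates of the same point of it. They differ by a Möbius map, which is (3).

For statement 2, let $X,Y$ be the flows from $u$ into the chains, with transfer functions $h_1,h_2$. Apply Lemma 2 to $(X,Y)$ and to $(h_1(X),h_2(Y))$. We obtain arcs $A,B,C$ on a cubic $\Gamma$ and arcs $A,B,C'$ on a cubic $\Gamma'$. Both cubics lie in the plane spanned by $A$ and $B$.

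The arcs $C$ and $C'$ are disjoint. Otherwise $h_1(x)+h_2(t-x)$ would be locally constant in $x$ for some $t$, contrary to strict convexity. Each $\ell(x,y)$ therefore contains four distinct points of the four arcs. If $\Gamma=\Gamma'$, all these projective lines would be components of one cubic, which is impossible.

Let $Q$ be the greatest common divisor of the two cubic forms. Its degree is at most two. The cubics have only finitely many common points outside $Q$, so $A$ and $B$ lie on $Q$ by continuity. Since these arcs span a plane, $Q$ is a conic.

No point $C(t)$ with $t$ small lies on $Q$. Otherwise each of the infinitely many projective lines $\ell(x,t-x)$ would meet $Q$ three times and be a component of it. Hence $C$ lies on the remaining linear factor of $\Gamma$. Likewise, $C'$ lies on a projective line.

By Lemma 3, both $T_\omega(x)$ and $T_{\omega'}(h_1(x))$ are projective coordinates of $A(x)$ on the irreducible curve containing $A$. This gives (3) for $h_1$, and by symmetry for $h_2$. ■

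## V. Characterization of Convex Lifts

We first show that Theorem 2 cannot be improved.

*Theorem 3:* Suppose that $\mathcal G-m$ is a forest and that the lines not incident to the root have strictly convex flow functions. A convex lift at $\mathbf p^0$ exists if and only if the network is compatible at $\mathbf p^0$. If a lift exists, there is one without auxiliary variables.

*Proof:* By Theorem 2, only necessity remains. Given a chain, choose two more lines of the core at each end, and prolong each through the core until it reaches the root. Such paths exist because every non-root node of the core has degree at least two. They are internally disjoint from each other and from the chain because $\mathcal G-m$ is a forest. Apply Lemma 1 and statement 1 of Lemma 4 to the resulting subgraph. The chain is projective, and its type is unique by (4).

If two chains end at $u$, form a subgraph from both in the same way, with three junctions of degree three. Both arcs lie on projective lines by Lemma 4. By Lemma 3, they have coordinates $T_\omega$ at $u$ with one and the same $\omega\le0$. Uniqueness of types shows that both chains have this constant at $u$.

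We may therefore let $\omega_u$ be the constant at $u$ of any chain ending there, and zero if there is none. These numbers satisfy Definition 4. ■

### A. Polynomial and AC Lines

*Definition 5:* A line is **integral** if its flows satisfy a real polynomial equation $R(p_{ij},p_{ji})=0$ whose leading coefficient in each of the two variables is a nonzero constant.

Polynomial flow functions give integral lines. So does an AC line with fixed voltage magnitudes and nonzero conductance and susceptance. Its flows lie on an ellipse [9], [10], and GNF uses a decreasing, strictly convex arc of that ellipse. The hyperbola $(1+p_{12})(1+p_{21})=1$ of Example 1 is not integral.

*Lemma 5:* A projective chain with a strictly convex algebraic transfer function has a Möbius transfer function. A chain of strictly convex integral lines is never projective.

*Proof:* Put $w=h'$, a nonconstant algebraic function. Identity (4) also holds for a Puiseux expansion of $w$ at infinity, where

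$$Sh=\frac{w''}{w}-\frac32\Big(\frac{w'}{w}\Big)^2=O(t^{-2}).$$

Thus $\omega'=0$ implies $\omega=0$. The same argument for $h^{-1}$ gives the converse.

If both constants are nonzero, then $w^2\to\omega/\omega'$. Hence $w=c+bt^{-\sigma}+\cdots$ with $b,c\ne0$ and $\sigma>0$. The left side of (4) is then $O(t^{-\sigma-2})$, while the right side has exact order $t^{-\sigma}$. This is impossible. Therefore $\omega=\omega'=0$, and $h$ is a Möbius map by (3).

Along a chain of integral lines, each flow satisfies a monic equation whose coefficients are polynomials in the preceding flow. By transitivity of integral dependence, $h$ is integral over $\mathbb R[t]$, and in particular algebraic. If the chain were projective, $h$ would be a Möbius map. A rational function that is integral over $\mathbb R[t]$ is a polynomial, so $h$ would be affine. This contradicts strict convexity. ■

*Theorem 4:* Suppose that $\mathcal G$ is 2-connected and is not a theta graph in the sense of Definition 3. Suppose also that all lines not incident to the root are strictly convex and integral. Then, for any injections, there is no convex lift at any point of $\mathcal M$.

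*Proof:* Take a maximal theta subgraph, with center $c$ and $d$ paths. One exists because the root lies on a cycle. Since $\mathcal G$ is 2-connected, this proper subgraph has an ear $P$. That is, $P$ is a path that meets the subgraph only in its two distinct ends.

Suppose that neither end is the root. Two of the $d$ paths form a cycle through both ends. This cycle and $P$ form the network in statement 2 of Lemma 4.

Suppose instead that $P$ joins the root to a node $v$. By maximality, $v\ne c$ and $d\ge3$. Take $P$, the path through $v$, and two other paths. This network satisfies statement 1 of Lemma 4, with a chain from $v$ to $c$.

In either case, a convex lift would yield a projective chain by Lemmas 1 and 4. The chain avoids the root, so this contradicts Lemma 5. ■

The theorem also applies when the injections are variables.

*Corollary 1:* Let $\mathcal G$ have at least two nodes, and let all its lines be strictly convex and integral. The following statements are equivalent.

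1) There is a continuous map from a finite-dimensional convex set to the flow vectors satisfying (1), whose image has nonempty interior among them, such that the preimage of the GNF feasible set is convex for all line and injection limits.
2) $\mathcal G$ is a star.

*Proof:* Add a new root, join it to every node by a lossless line, and fix the injections at the old nodes to zero. The new lines carry the old injections, so statement 1 asks for a convex lift of the enlarged network. The enlarged graph is 2-connected, and it is a theta graph exactly when $\mathcal G$ is a star. Now apply Theorems 1 and 4. ■

In particular, no such reformulation exists for a path of four buses joined by the AC lines described above. This is consistent with the exact relaxations of [5], [10], which represent optimal points rather than all feasible ones.

### B. Graphs with a Convex Flow-Limit Set

We can now answer the question of [6].

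*Theorem 5:* For a connected graph $\mathcal G$ with root $m$, the following statements are equivalent.

1) $\mathcal G$ is a theta bouquet.
2) In some cotree coordinates, $\mathcal C_2$ is a polytope for all flow functions, injections and limits.
3) In some cotree coordinates, $\mathcal C_2$ is convex for all flow functions, injections and limits.
4) For some orientation of the lines, the network with zero injections and identical flow functions $f(t)=-t+t^2$, $|t|<1/4$, has a convex lift at the zero flow.

*Proof:* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. For $3\Rightarrow4$, let $K$ be the set $\mathcal C_2$ for the limits $[-1/8,1/8]$, written in the given coordinates.

Assume statement 4, and suppose that a cycle avoids the root. Take a shortest path from the cycle to the root, starting at a node $u$. Apply Lemma 1 to the union of the cycle and the path.

If $t$ leaves $u$ along the cycle, the flow leaving $u$ in the other direction is a strictly convex function $h(t)$ with $h(0)=0$ and $h'(0)=-1$. The flow from $u$ into the path is $-t-h(t)$. It vanishes at $t=0$ and is negative for $t\ne0$. It is therefore not monotone on a segment of $K$ along which $t$ changes sign, contradicting quasilinearity.

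Hence $\mathcal G-m$ is a forest. By Theorem 3 and Lemma 5 there is no chain, so $\mathcal G$ is a theta bouquet. ■

## VI. Conclusions

The description of optimal GNF flows in [6] involves a set $\mathcal C_2$ whose convexity was left open. For a given root, suitable cotree coordinates make this set convex for all data exactly on theta bouquets, where it is a polytope. Continuous changes of variables and finitely many auxiliary variables do not enlarge this class, as long as they are independent of the limits. For strictly convex polynomial or AC lines, every other 2-connected network fails near every operating point. When all cycles contain the root and the lines are strictly convex, convex lifts exist exactly for the compatible networks. The corresponding classification of arbitrary flow functions, when some cycle avoids the root, remains open.
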